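# A short pathwise proof of convergence for gradient-free distributed resource allocation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This note gives an elementary proof of the convergence theorem of Ramírez-Llanos and Martínez for their constant step-size, simultaneous perturbation algorithm for resource allocation. The setting is theirs: convex costs with bounded derivatives, evaluated without noise, a unique optimizer, an exact penalty for the box constraints, an estimator started at zero, and a strongly connected, weight-balanced digraph. From any initial allocation, every sample path enters a ball around the optimizer by a deterministic time and stays there. The radius does not depend on the initial allocation, and it tends to zero with the step-size and the perturbation sizes. The proof consists of a change of variables and a one-step inequality for an explicit Lyapunov function. It uses no probability and no theory of differential or difference inclusions.**

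## I. Introduction

Agents in a network often have to divide a fixed amount of a resource at least total cost, while each respects its own capacity limits and communicates only with its neighbors. Economic dispatch is the standard example, and there a unit may be able to measure its cost without knowing a formula for it.

For this situation, Ramírez-Llanos and Martínez [1] introduced the STOCHASTIC BOX-CONSTRAINED GRADIENT algorithm. Their main result [1, Theorem 1] states that it converges in probability to a ball around the optimizer, whose radius depends on the step-size and the perturbation sizes. The difficulty comes from combining a directed graph with a nonsmooth penalty. The usual squared-distance argument for subgradient methods needs a symmetric Laplacian. The penalized cost is not a descent function either, because a step across a kink can raise it by an amount proportional to the step-size.

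*Literature review.* The algorithm combines the method of [2] with Spall's gradient estimate [3]. The analysis in [1] passes through lemmas on the exact penalty, the equilibria, invariance of the resource constraint, a second-order expansion of the estimate, and boundedness of trajectories. The last of these ties the step-size and the penalty weight to the initial state. Its tools are nonsmooth Lyapunov theory and stochastic difference inclusions [4]. The proofs are deferred to an extended version that we have not been able to consult, so our comparison is with the argument as laid out in [1].

Cherukuri and Cortés [5], [6] analyze related continuous-time dynamics through invariance principles for differential inclusions, and the penalty threshold used below comes from their work. One could try to transfer such results to discrete time by the limit arguments used for subgradient methods [7], [8]. That route needs the continuous-time theory, a compactness theorem for trajectories, and separate control of large states. Recent constant step-size analyses of Laplacian-gradient methods [9], [10] work with smooth penalties, so the kinks do not arise.

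The closest work in method is that of Wei, Everts, Camlibel and van der Schaft [11]. They study the continuous-time consensus protocol $\dot z=F(-Lz)$, with $F$ sign-preserving, by means of the classical functions $\max_i z_i$ and $\min_i z_i$ and an invariance principle. The maximum principle (2) below appears in their proof. Three further ideas that we use are also known: the link between resource allocation and consensus [12], testing optimality by exchanges between two agents [13], and making a weak Lyapunov function strict by adding a correction [14]. We have not seen the particular correction (8) elsewhere.

*Statement of contributions.* We give a self-contained proof of [1, Theorem 1] under the standing assumptions of that paper, recalled in Section III. We write the allocation error, up to a small remainder, as the Laplacian of a potential. To each difference of two potentials we add the cost of an exchange between the two agents, and we take the maximum over all pairs. After a transient, this quantity drops by a fixed amount at every step until it is small. That one inequality gives both boundedness and convergence. It holds on every sample path, and needs neither strong convexity nor any condition linking the parameters to the initial state. Like [1, Theorem 1], our theorem gives no rate at which the radius shrinks.

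## II. Preliminaries

This section collects the few facts that the proof needs.

### A. Notation and graph-theoretic notions

We write $[x]_+=\max\{x,0\}$, $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th unit vector, and $\operatorname{osc}z=\max_i z_i-\min_i z_i$. A function on $[0,\infty)$ is of class $\mathcal K_\infty$ if it is continuous, strictly increasing, unbounded, and zero at zero.

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$, where $(i,j)$ is an edge when $a_{ij}>0$. Its Laplacian is given by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$. With $d=\max_i\sum_j a_{ij}$,

$$\|Lz\|_\infty\le d\operatorname{osc}z. \tag{1}$$

Suppose that $\mathcal G$ is strongly connected and $z$ is not constant. Some edge leaves the set where $z$ is largest, and some edge leaves the set where $z$ is smallest. Their respective starting vertices $i$ and $j$ satisfy

$$z_i-z_j=\operatorname{osc}z,\qquad (Lz)_i>0>(Lz)_j. \tag{2}$$

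In particular, $\ker L$ consists of the constant vectors. If $\mathcal G$ is also weight-balanced, that is, $\mathbf 1^\top L=0$, then counting dimensions shows that the range of $L$ is $\{x:\mathbf 1^\top x=0\}$.

### B. Convex analysis notions

We use two forms of the monotonicity of slopes.

- **(C1)** Let $F:\mathbb R\to\mathbb R$ be convex and let $s\in\partial F(x)$ be a subgradient. Chords of $F$ within $(-\infty,x]$ have slope at most $s$, and chords within $[x,\infty)$ have slope at least $s$.
- **(C2)** If $h$ is convex on $[0,\infty)$ and $h(0)=0$, then $h(\lambda t)\ge\lambda h(t)$ for $\lambda\ge1$ and $t\ge0$.

## III. Problem Statement and Algorithm

Here we recall the problem and the algorithm of [1].

### A. Problem statement

Given $\bar u\in\mathbb R^N$ and bounds $\underline p\le\overline p$, the agents seek to solve

$$\min_{\underline p\le p\le\overline p}\ \sum_{i=1}^N f_i(p_i)\qquad\text{s.t.}\quad \mathbf 1^\top p=\mathbf 1^\top\bar u. \tag{3}$$

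The box constraint is handled by a penalty of weight $\chi$:

$$J_i(x)=\chi\big([\underline p_i-x]_++[x-\overline p_i]_+\big),\qquad \hat f(p)=\sum_{i=1}^N (f_i+J_i)(p_i).$$

*Assumption 1 (Problem data):* Each $f_i:\mathbb R\to\mathbb R$ is convex and differentiable with $|f_i'|\le M$. Problem (3) has a unique solution $p^*$, and $\chi>2M$. •

In [1], the derivative bound and uniqueness are part of Assumption 2, convexity is stated in the abstract and in Lemma 4, and the bound on $\chi$ is condition (7). We do not need the second derivatives assumed there.

### B. The algorithm

With step-size $\alpha\in(0,1)$, one iteration is

$$w^+=w-\alpha L\xi,\qquad p^+=p+\alpha(-L\xi+w-p+\bar u+\bar\epsilon), \tag{4}$$

where $\xi=g+\psi$, $\psi_i\in\partial J_i(p_i)$, and

$$g_i=\frac{f_i(p_i+\delta_1v_i)-f_i(p_i-\delta_2v_i)}{(\delta_1+\delta_2)\,v_i},\qquad v_i\in\{-1,1\}.$$

Here $\delta_1+\delta_2>0$. We put $\delta=|\delta_1|+|\delta_2|$, which equals $\delta_1+\delta_2$ for nonnegative amplitudes.

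In [1] the signs $v_i$ are random, and $\bar\epsilon_i\in\{-\epsilon,0,\epsilon\}$ is chosen to keep $p_i^+$ off the kinks of $J_i$. Neither rule matters here. By a *trajectory* we mean any sequence that obeys (4), for any choice at each step of the signs, of the subgradients, and of $\bar\epsilon$ with $\|\bar\epsilon\|_\infty\le\epsilon$.

## IV. Stability Analysis

Throughout this section, Assumption 1 holds and $\mathcal G$ is strongly connected and weight-balanced. We take $N\ge2$. For $N=1$ the theorem follows at once from (9), because then $r=p-p^*$.

By the mean value theorem,

$$g_i=f_i'(q_i)\quad\text{for some } q_i \text{ with } |q_i-p_i|\le\delta. \tag{5}$$

Since $|\psi_i|\le\chi$, this and (1) give

$$\|\xi\|_\infty\le M+\chi,\qquad \|L\xi\|_\infty\le B\triangleq 2d(M+\chi). \tag{6}$$

For $i\ne j$ and $t\ge0$, let

$$h_{ij}(t)=\hat f\big(p^*+t(e_i-e_j)\big)-\hat f(p^*) \tag{7}$$

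be the cost of moving $t$ units from agent $j$ to agent $i$, starting at the optimizer. This function is continuous and convex, and $h_{ij}(0)=0$.

*Lemma 1 (Cost of an exchange):* Let $i\neq j$ and $t>0$.

(a) We have $h_{ij}(t)>0$. Hence $h_{ij}$ is increasing, by (C2).

(b) If $p_i\ge p_i^*+t+\delta$ and $p_j\le p_j^*-t-\delta$, then every $\xi$ computed at $p$ satisfies

$$h_{ij}(b)-h_{ij}(a)\le(\xi_i-\xi_j)(b-a)\qquad\text{for }0\le a\le b\le t.\quad •$$

*Proof:* (a) If $p_i^*=\overline p_i$ or $p_j^*=\underline p_j$, the exchange incurs a penalty of at least $\chi t$, so $h_{ij}(t)\ge(\chi-2M)t>0$. Otherwise all small exchanges are feasible for (3), and they have positive cost because $p^*$ is the only solution. By (C2), positivity extends to every $t>0$.

(b) By (5), both $q_i$ and $p_i$ are at least $p_i^*+t$. By (C1), chords of $f_i+J_i$ within $[p_i^*,p_i^*+t]$ therefore have slope at most $f_i'(q_i)+\psi_i=\xi_i$. Likewise, chords of $f_j+J_j$ within $[p_j^*-t,p_j^*]$ have slope at least $\xi_j$. Subtracting gives the claim. ∎

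In the proof of the theorem, $p-p^*$ will be close to $Lz$ for a potential $z$ that evolves by $z^+=z-\alpha\xi$. Lemma 1 then says that $z_i-z_j$ decreases when agent $i$ has a clear surplus and agent $j$ a clear deficit. A pair attaining $\operatorname{osc}z$ need not be of this kind, so we give such pairs a bonus. For $i\ne j$, define

$$
\begin{aligned}
t_{ij}(z)&=\tfrac12\big[\min\{(Lz)_i,\,-(Lz)_j\}\big]_+,\\
V_{ij}(z)&=B(z_i-z_j)+h_{ij}\big(t_{ij}(z)\big),\qquad V(z)=\max_{i\ne j}V_{ij}(z).
\end{aligned}
\tag{8}
$$

Note that $V\ge B\operatorname{osc}$. The next lemma shows that $V$ is small whenever a maximizing pair has little to exchange.

*Lemma 2 (Maximizing pairs):* For $\eta>0$, let

$$\rho(\eta)=\sup\big\{V(z): V(z)=V_{ij}(z)\text{ and }t_{ij}(z)\le\eta\text{ for some }i\ne j\big\}.$$

Then $\rho$ is finite and nondecreasing, and $\rho(\eta)\to0$ as $\eta\to0$. •

*Proof:* Monotonicity is clear, and $z=0$ shows that $\rho\ge0$. The function $W=V-B\operatorname{osc}\ge0$ is continuous and is unchanged when a constant vector is added to $z$. By (2) and Lemma 1(a), it is positive at every nonconstant $z$. Fix $s>0$. The set $\{z:\min_i z_i=0,\ \max_i z_i=s\}$ is compact, so there is $c_s>0$ such that $W(z)\ge c_s\operatorname{osc}z$ whenever $\operatorname{osc}z=s$.

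By (C2), $W(\lambda z)\ge\lambda W(z)$ for $\lambda\ge1$, so the same bound holds whenever $\operatorname{osc}z\ge s$. Thus, for every $z$,

$$V(z)=B\operatorname{osc}z+W(z)\le Bs+(1+B/c_s)\,W(z).$$

If $V(z)=V_{ij}(z)$ and $t_{ij}(z)\le\eta$, then $W(z)\le h_{ij}(\eta)$, because $z_i-z_j\le\operatorname{osc}z$. Hence

$$\rho(\eta)\le Bs+(1+B/c_s)\max_{i\ne j}h_{ij}(\eta)<\infty.$$

Now let $\eta\to0$ and then $s\to0$. ∎

*Theorem 1 (Stability of the* STOCHASTIC BOX-CONSTRAINED GRADIENT *algorithm):* Let Assumption 1 hold, and let $\mathcal G$ be strongly connected and weight-balanced. There is $\varphi\in\mathcal K_\infty$, depending only on the graph, the problem data and $\chi$, with the following property. Let $\alpha\in(0,1)$, $\epsilon\ge0$ and $\delta_1+\delta_2>0$, and put

$$\eta=\delta+\epsilon+(B+1)\alpha,\qquad w^*=p^*-\bar u.$$

For every $p(0)\in\mathbb R^N$ and every $w(0)$ with $\mathbf 1^\top w(0)=0$, in particular $w(0)=0$, there is an integer $K$ such that all trajectories from this state satisfy

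$$\|p(k)-p^*\|_\infty<\varphi(\eta),\qquad\|w(k)-w^*\|_\infty<\varphi(\eta)\qquad\text{for all }k\ge K.\quad •$$

*Proof:* **Change of variables.** Let $r=p-w-\bar u$. Subtracting the two updates in (4) gives $r^+=(1-\alpha)r+\alpha\bar\epsilon$. Hence there is $k_0$, depending only on $\alpha$ and $r(0)$, such that

$$\|r(k)\|_\infty\le(1-\alpha)^k\|r(0)\|_\infty+\epsilon\le\alpha+\epsilon\qquad\text{for }k\ge k_0. \tag{9}$$

The entries of $w(0)-w^*$ sum to zero, so we can fix $z(0)$ with $Lz(0)=w(0)-w^*$. Define $z(k+1)=z(k)-\alpha\xi(k)$. By (4), at all times

$$w-w^*=Lz,\qquad p-p^*=Lz+r. \tag{10}$$

**One step.** Let $m=\min_{i\ne j}h_{ij}(\eta)/\eta$, which is positive by Lemma 1(a). We claim that at every step $k\ge k_0$,

$$V(z^+)\le\max\big\{\rho(\eta),\ V(z)-\tfrac12\alpha Bm\big\}. \tag{11}$$

Choose $i\ne j$ with $V(z^+)=V_{ij}(z^+)$, and let $t=t_{ij}(z^+)$. If $t\le\eta$, then $V(z^+)\le\rho(\eta)$ by the definition of $\rho$.

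Suppose that $t>\eta$. We have $(Lz^+)_i\ge2t$, and $\|Lz^+-Lz\|_\infty\le\alpha B$ by (6). So (9) and (10) give

$$p_i-p_i^*\ge2t-\alpha B-\alpha-\epsilon=2t-\eta+\delta>t+\delta.$$

In the same way, $p_j-p_j^*<-t-\delta$. Thus Lemma 1(b) applies, and with $a=0$, $b=\eta$ it gives $\xi_i-\xi_j\ge m$. The bound on $Lz^+-Lz$ also gives $t_{ij}(z)\ge t-\alpha B/2>0$. Since $h_{ij}$ is increasing, Lemma 1(b) yields

$$h_{ij}(t)-h_{ij}\big(t_{ij}(z)\big)\le h_{ij}(t)-h_{ij}(t-\alpha B/2)\le\tfrac12\alpha B(\xi_i-\xi_j).$$

Meanwhile, the term $B(z_i-z_j)$ drops by exactly $\alpha B(\xi_i-\xi_j)$. Therefore

$$V(z^+)-V(z)\le V_{ij}(z^+)-V_{ij}(z)\le-\tfrac12\alpha B(\xi_i-\xi_j)\le-\tfrac12\alpha Bm,$$

which proves (11).

**Conclusion.** By (6), $\|z(k_0)-z(0)\|_\infty\le k_0\alpha(M+\chi)$. As $V$ is continuous, $V(z(k_0))\le C$ for a constant $C$ common to all trajectories from the given state. Iterating (11) gives $V(z(k))\le\rho(\eta)$ for all $k\ge K\triangleq k_0+\lceil 2C/(\alpha Bm)\rceil$.

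For these $k$, (1) and $V\ge B\operatorname{osc}$ give $\|Lz(k)\|_\infty\le d\rho(\eta)/B$. By (9) and (10), both errors are less than

$$\eta+\frac dB\,\rho(\eta)\ \le\ \varphi(\eta)\triangleq\eta+\frac{d}{B\eta}\int_\eta^{2\eta}\rho(\sigma)\,\mathrm d\sigma.$$

The averaging serves only to make the bound continuous. With $\varphi(0)=0$, Lemma 2 shows that $\varphi\in\mathcal K_\infty$. ∎

*Remark 1 (The statement in [1]):* Every sample path of the random algorithm is a trajectory. So, for all $k\ge K$, the allocation lies with probability one in the open Euclidean ball of radius $\sqrt N\varphi(\eta)$ around $p^*$. This gives convergence to the ball in probability and almost surely, as well as its recurrence.

The center is described in [1] as the point $p$ with $\mathbf 1^\top p=\mathbf 1^\top\bar u$ and $\zeta\mathbf 1\in\partial\hat f(p)$ for some $\zeta\in\mathbb R$. This point is $p^*$. Indeed, Lemma 1(a) and convexity show that, for all $i$ and $j$, the right derivative of $f_i+J_i$ at $p_i^*$ is at least the left derivative of $f_j+J_j$ at $p_j^*$. So the intervals $\partial(f_i+J_i)(p_i^*)$ have a common point. Any other such $p$ would have $p_i\ge p_i^*+t$ and $p_j\le p_j^*-t$ for some $i\ne j$ and $t>0$. Then (C1) would give $h_{ij}(t)\le\zeta t-\zeta t=0$, contradicting Lemma 1(a). •

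*Remark 2 (Role of the assumptions):* The inequality $\chi>2M$ enters the proof only through Lemma 1(a). For any $\chi>0$ such that $\hat f$ has a unique minimizer subject to $\mathbf 1^\top p=\mathbf 1^\top\bar u$, the theorem therefore holds with that minimizer as the center.

Convexity is needed only to make the radius shrink. Drop it from Assumption 1, replace $\delta$ by $\max_i(\overline p_i-\underline p_i)$ in Lemma 1(b) and in $\eta$, and replace (7) by $h_{ij}(t)=2(\chi-M)t$. The hypotheses of Lemma 1(b) now force $p_i>\overline p_i$ and $p_j<\underline p_j$, so $\xi_i-\xi_j\ge2(\chi-M)$ and the lemma still holds. The rest of the proof is unchanged. It gives a finite radius that is independent of the initial state and of $\delta_1,\delta_2$, whatever their signs. •

## V. Application: Economic Dispatch under Temporary Errors

Consider a market in which supply must equal demand. Let $p_i$ be the demand of a consumer or the negative of the output of a supplier. Market clearing is then problem (3) with $\bar u=0$. Suppose that the hypotheses of Theorem 1 hold.

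The simulation in [1] overwrites the allocations for a number of iterations and observes that the algorithm recovers. For noise-free evaluations, Theorem 1 guarantees this. Let $p$ and $\xi$ be corrupted arbitrarily during finitely many steps, while $w$ is still updated by $w^+=w-\alpha L\xi$. Since $\mathbf 1^\top L=0$, the identity $\mathbf 1^\top w=0$ survives. The theorem applies from the state reached after the last error, and the allocation returns to the same ball, however large the errors were.

## VI. Conclusions

Under the assumptions of [1], convergence of the STOCHASTIC BOX-CONSTRAINED GRADIENT algorithm to a ball is a deterministic fact. The mean value theorem removes the randomness, the potential $z$ turns the dynamics into a consensus iteration, and inequality (11) handles the kinks and the directed edges together. We have not treated measurement noise, or the best dependence of the radius on the step-size.
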